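# IDENTIFICATION OF N GENERIC MUSCLE FIBERS, UP TO RIGID MOTIONS, FROM 4N+1 ELECTRODES ON AN UNKNOWN BODY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Identifying a motor unit by surface electromyography usually presupposes the conductivity of the body, the electrode positions and the action potential. We show that the shape of generic fibers is determined without any of them. We consider $N$ fibers that fire simultaneously, with a known common speed and travel time, in a layered body with an analytic patch of skin. The fibers are Baire generic in $H^r$, $2\le r<\infty$, and the conductivity is smooth in the muscle; or they are generic in $C^\infty$ and the conductivity is analytic there. For almost every placement of $4N+1$ electrodes on the patch, one exact recording determines each fiber up to a rigid motion and the action potential up to a factor. If there are also at least eight electrodes, it determines the Taylor series of the anisotropic conductivity along each fiber, up to the same motion and a factor. For finite $r$, $4N$ electrodes do not suffice.

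**Key words.** electromyography, moving sources, unknown conductivity, identifiability

**AMS subject classifications.** 35R30, 92C55, 14P10

**1. Introduction.** Surface electromyography (sEMG) records the potentials that an active muscle produces on the skin. They are caused by action potentials traveling along the fibers of a motor unit, and one would like to know how these fibers run. Reconstruction methods, cf., e.g., [11, 21], fit a forward model to the recording.

Sproll and Schiela describe a fiber by an $H^2$-curve of constant speed and reduce the forward model to line integrals of one impulse response function per electrode. They prove that a regularized least-squares solution exists [19] and analyze a Newton method for computing it [20]. This leaves two questions. First, does the recording determine the fiber, and how many electrodes does it take? Distinct motor units can produce very similar signals [4]. Second, how much must be known about the patient? The impulse response functions are expensive to compute and depend on tissue conductivities that are known only roughly, even when the geometry comes from imaging [6].

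We answer both questions for generic fibers in this model, where all fibers fire at once with a common speed and a known travel time. Our main result is Theorem 5.4. It treats the impulse response functions as completely unknown functions, smooth or analytic near the fibers, and the action potential as an unknown integrable function. For a generic motor unit with $N$ fibers and almost every array of $4N+1$ electrodes, the recording determines:

- each fiber, up to a rigid motion (reflections included, and a common scale if the speed is unknown);
- the action potential, up to a factor;
- all derivatives of the impulse response functions along the fibers, up to these motions and the reciprocal factor.

Thus five scalar signals determine the shape of one generic fiber. The true body must have the unique continuation property and an analytic patch of skin. In the smooth setting the number $4N+1$ is optimal (Theorem 6.4).

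One would expect the opposite. Pulling back an anisotropic conductivity by a diffeomorphism of the interior is invisible on the boundary [8], and it deforms the fibers at will. The constant speed, which is a side constraint in [19, 20], breaks this invariance once the fibers are less regular than the tissue. Generic fibers are of this kind: in $H^2$ their curvature is unbounded on every arc, and in $C^\infty$ they are nowhere analytic. Some such hypothesis is unavoidable (Remark 6.5). For finite $r$, approximate identification extends to an open dense set of motor units (Corollary 6.3).

Moving sources in known acoustic media have been identified from six or four receivers [1, 14]. Stationary point sources can be located without knowing the wave speed from data on the whole boundary [12]. Closest in spirit is nonlinear blind source separation [10, 16, 17]. In particular, [10, 17] read off a metric from the local fluctuations of an observed signal, and we borrow this idea. Those works use statistical assumptions on the sources and an invertible observation map. Here there is a single deterministic trajectory, and $4N+1$ signals observe $6N$ coordinates. The fluctuations then trace out a Minkowski sum of ellipsoids, which we have to decompose. We also use the cross relations of blind deconvolution [22] and a dimension count from [18].

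Section 2 describes the model. Sections 3 and 4 establish the properties of generic fibers and generic arrays. Section 5 proves the identification theorem, and Section 6 discusses its consequences and limits.

**2. The Identification Problem.** Throughout, $r\in\{2,3,\dots,\infty\}$ is fixed and $H^\infty:=C^\infty$. A function is called *regular* if it is $C^\infty$ in the case $r<\infty$, and real analytic in the case $r=\infty$.

**2.1. Mathematical Setting.** The body is a bounded Lipschitz domain $\Omega\subset\mathbb R^3$ with a symmetric, bounded, uniformly positive definite conductivity $\sigma$. With the skin $\partial\Omega_S\subset\partial\Omega$ and a constant $\sigma_S>0$, we set $L:=-\operatorname{div}(\sigma\nabla\,\cdot)$ and

$$a(\Phi,\phi):=\int_\Omega\sigma\nabla\Phi\cdot\nabla\phi\,dx+\int_{\partial\Omega_S}\sigma_S\Phi\phi\,ds .$$

We make three assumptions on the true body.

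- **(B1)** $\sigma$ is regular in an open set $\Omega_M\subset\Omega$, the muscle.
- **(B2)** If $K\subset\Omega_M$ is a finite union of points and compact $C^1$-arcs, then a solution of $L\Phi=0$ in $\Omega\setminus K$ that vanishes on a nonempty open set vanishes identically.
- **(B3)** The skin contains an analytic patch $\Gamma$, and $\sigma$ is analytic up to $\Gamma$.

Condition (B2) holds if $\Omega$ consists of finitely many layers with smooth interfaces and $\sigma$ is Lipschitz in each. Within a layer this is [5]. To cross an interface, one extends $\sigma$ from the side to be entered. A layered cylinder with piecewise constant conductivity, as in [20], satisfies all three conditions.

We parameterize $\Gamma$ analytically over a planar disc. An electrode $D(e)\subset\Gamma$ is the image of a smaller disc, whose center and radius form the parameter $e$. These parameters fill a convex open set $\mathcal E\subset\mathbb R^3$. The impulse response function $\omega_e\in H^1(\Omega)$ solves

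$$a(\omega_e,\phi)=\int_{D(e)}\phi\,ds\qquad\forall\phi\in H^1(\Omega),$$

and is regular in $\Omega_M$. An *array* is a point $(e_1,\dots,e_n)\in\mathcal E^n$, and "almost every" refers to Lebesgue measure. We write $\omega_k:=\omega_{e_k}$ and $\omega:=(\omega_1,\dots,\omega_n)$.

Fix a speed $\nu>0$. Let $U^r$ be the set of motor units $u=(u_1,\dots,u_N)$ consisting of disjoint injective curves $u_i\in H^r(-1,1,\mathbb R^3)$ in $\Omega_M$ with $|\dot u_i|=\nu$. It is open in a complete metric space, hence a Baire space. Mollifying and normalizing $\dot u_i$ shows that its smooth elements are dense.

Two action potentials leave each junction $u_i(0)$ and reach the ends after one unit of time. With $m:=2N$ and $s\in[0,1]$, we put

$$x_{2i-1}(s):=u_i(s),\quad x_{2i}(s):=u_i(-s),\quad v_j:=\dot x_j/\nu .$$

Then $x=(x_1,\dots,x_m)$ is a curve in $\mathbb R^{3m}$, and $v=(v_1,\dots,v_m)$ is a curve in $\mathbb S:=(S^2)^m$.

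Let $i_m=I_m'$ be the source profile of [19], let $t_0$ be the firing time, and put $f(s):=\sum_j\omega(x_j(s))$. The propagating sources, together with the stationary sources that conserve charge, produce the signal

$$y(t)=\int_0^1 f(s)\,\nu i_m(\nu(s+t_0-t))\,ds+f(0)I_m(\nu(t_0-t))-f(1)I_m(\nu(1+t_0-t)).$$

With $h(t):=-I_m(\nu(t_0-t))$, integration by parts gives

$$y=h*g,\qquad g:=\sum_{j=1}^mE_jv_j,\qquad E_j(s):=\nu D\omega(x_j(s))\in\mathbb R^{n\times3}.\tag{2.1}$$

Here $g\in H^1(0,1,\mathbb R^n)$ is extended by zero, and $g(0)=0$. We take (2.1) as the definition of the signal on $[0,T]$. The *waveform* $h\in L^1(0,T)$, also extended by zero, is arbitrary, except that the recording must last long enough:

$$h\text{ does not vanish a.e. on }(0,T-2).\tag{2.2}$$

**2.2. Competing Models.** A *model* is a triple $(\tilde h,\tilde\omega,\tilde u)$ consisting of

- a waveform $\tilde h\in L^1(0,T)$;
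- at most $N$ curves $\tilde u_i\in H^r(-1,1,\mathbb R^3)$ with a common constant speed $\tilde\nu>0$;
- a regular map $\tilde\omega$ from a neighborhood of these curves to $\mathbb R^n$.

Its signal is defined by (2.1), and all derived quantities carry a tilde. The curves may intersect, and $\tilde\omega$ need not solve any equation. In particular, models include all bodies satisfying (B1), with any shape and any electrodes.

**3. Tortuous Motor Units.** We now define the generic class. Below, $J$ denotes an open subinterval of $(0,1)$ unless stated otherwise.

For $r<\infty$, we call $u$ *tortuous* if the following holds on every $J$: whenever $\theta(s)\in T_{v(s)}\mathbb S$ is continuous and $\theta\cdot v^{(r-1)}$ is essentially bounded, then $\theta=0$. For $r=2$ this says that no combination of the curvature vectors is bounded. A function $w$ on $J$ is *slow* if $w\in C^{r-1}$.

For $r=\infty$, we say that a function $f$ *has $d$ inputs* on $J$ if

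$$f=\alpha(X,b),\qquad\dot X=\beta(X,b)$$

with analytic maps $\alpha,\beta$, a smooth $b:J\to\mathbb R^d$ and a smooth state $X$ of any finite dimension. We call $u$ *tortuous* if $v$ has $2m-1$ inputs on no interval. A function $w$ is *slow* if $w=\alpha(X)$ and $\dot X=\beta(X,v)$ with analytic $\alpha,\beta$.

In both cases $x$ is slow, and so are regular functions of finitely many slow functions.

**3.1. Relations along a Tortuous Motor Unit.** The directions $v$ cannot satisfy a nontrivial relation with slow coefficients.

LEMMA 3.1. *Let $u$ be tortuous and let $w:J\to\mathbb R^d$ be slow.*

*(i) If a polynomial $P$ satisfies $P(w(s),v(s))=0$ on $J$, then $P(w(s),\cdot)=0$ on $\mathbb S$ for every $s\in J$.*

*(ii) If $\psi$ is regular near $x(J)$ and $\psi\circ x$ is constant on $J$, then all derivatives of $\psi$ of positive order vanish on $x(J)$.*

*(iii) Let $\mathcal S\subset\mathbb R^d\times\mathbb S$ be semialgebraic, and let all its sections have empty interior in $\mathbb S$. Then $(w(s),v(s))\notin\mathcal S$ for a dense set of $s\in J$.*

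*Proof.* (i) Let $\theta(s)$ be the gradient of $P(w(s),\cdot)|_{\mathbb S}$ at $v(s)$. We claim that $\theta=0$.

For $r<\infty$, differentiate $P(w,v)=0$ and $|v_j|^2=1$ exactly $r-1$ times. All terms without $v^{(r-1)}$ are continuous. Hence $\nabla_vP\cdot v^{(r-1)}$ and $v_j\cdot v_j^{(r-1)}$ are locally bounded. So is $\theta\cdot v^{(r-1)}$, and thus $\theta=0$.

For $r=\infty$, suppose $\theta(s_0)\ne0$. Near $s_0$, the implicit function theorem expresses one chart coordinate of $v$ analytically through $X$ and the other $2m-1$ coordinates. Taking these as inputs contradicts tortuosity.

Consequently, for every infinitesimal rotation $Y$ of a factor of $\mathbb S$, the polynomial $YP$ also vanishes along $(w,v)$. By iteration, $P(w(s),\cdot)|_{\mathbb S}$ vanishes to infinite order at $v(s)$. It is analytic, and $\mathbb S$ is connected.

(ii) Apply (i) to $\sum_j\nabla_j\psi(x)\cdot v_j=0$. This gives $\nabla\psi=0$ on $x(J)$. Now iterate.

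(iii) Membership in $\mathcal S$ depends only on the signs of finitely many polynomials $P_l$. Every interval contains a subinterval on which each $P_l(w,v)$ is either nowhere zero or identically zero. For $s$ in this subinterval, (i) shows that all $P_l(w(s),\cdot)$ have constant sign near $v(s)$ in $\mathbb S$. So $(w(s),v(s))\in\mathcal S$ would give a section with an interior point. ∎

The proof uses only tortuosity and constant speed, so the lemma also applies to the curves of a model.

**3.2. Genericity.** Tortuosity is the typical behavior in the admissible set.

LEMMA 3.2. *The tortuous motor units form a residual subset of $U^r$.*

*Proof.* Let $r<\infty$, and let $\Pi_v$ be the orthogonal projection onto $T_v\mathbb S$. If $u$ is not tortuous, normalize the offending $\theta$ to length one at some point and approximate it there by a rational vector $\theta^0$. On a closed rational interval $J$, and for some $M\in\mathbb N$, we obtain

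$$|\Pi_v\theta^0|\ge\tfrac12,\qquad|\theta^0\cdot v^{(r-1)}|\le M+\tfrac14|v^{(r-1)}|\quad\text{a.e.}\tag{3.1}$$

These conditions define countably many closed subsets of $U^r$. Suppose one of them has an interior point, which we may take to be smooth.

Fix $s_0$ inside $J$ and $\varphi\in C_c^\infty(\mathbb R)$ with $\varphi^{(r-1)}(0)=1$. Put $\eta:=\Pi_v\theta^0$ and

$$\varphi_\varepsilon(s):=\varepsilon^{r-5/4}\varphi\Big(\frac{s-s_0}\varepsilon\Big),\qquad v_j^\varepsilon:=\frac{v_j+\varphi_\varepsilon\eta_j}{|v_j+\varphi_\varepsilon\eta_j|}.$$

Since $\varphi_\varepsilon\to0$ in $H^{r-1}$, the motor units with these directions and unchanged junctions converge to $u$. But $(v^\varepsilon)^{(r-1)}(s_0)=\varepsilon^{-1/4}\eta(s_0)+O(1)$ and $\theta^0\cdot\eta=|\eta|^2\ge|\eta|/2$. Hence (3.1) fails near $s_0$ for small $\varepsilon$, a contradiction.

Now let $r=\infty$, and let $v$ have $2m-1$ inputs on some interval. Shrinking the interval, we work in a chart of a fixed finite analytic atlas of $\mathbb S$. The jet $j^kv:=(v,\dots,v^{(k)})\in\mathbb R^{2m(k+1)}$ is an analytic function $F$ of $Z:=(X,b,\dots,b^{(k)})$. For large $k$, the vector $Z$ has fewer than $2m(k+1)$ components.

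Choose a connected analytic submanifold $W$ of least dimension that contains an arc of $Z$. No analytic function $f\not\equiv0$ on $W$ vanishes on this arc. Otherwise, near a point of the arc where the order of vanishing of $f$ is smallest, a derivative of $f$ would define a hypersurface of $W$ containing a subarc. Applying this to the minors of $D(F|_W)$, we see that $F|_W$ has constant rank near some point of the arc. Thus an arc of $j^kv$ lies in an analytic hypersurface.

Therefore $u$ satisfies one of countably many conditions of the following form. For some $k,M\in\mathbb N$, a closed rational interval $J$ and a compact rational box $\mathcal Q$, we have $j^kv(J)\subset\mathcal Q$ and $\phi(j^kv)=0$ on $J$, where

$$\max_{\mathcal Q}|\phi|\ge1/M,\qquad\max_{\mathcal Q}|\partial^\mu\phi|\le M^{|\mu|+1}\mu!\quad\forall\mu .$$

By the Arzelà–Ascoli theorem, each condition is preserved under $C^k$-limits of $v$. Suppose one holds on a nonempty open subset of $U^\infty$. Then it holds on a nonempty open subset of $U^{\bar r}$ for some finite $\bar r\ge k+2$, and hence for a motor unit that is tortuous in $U^{\bar r}$.

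For this motor unit, differentiate $\phi(j^kv)=0$ exactly $\bar r-1-k$ times. As in Lemma 3.1(i), the gradient of $\phi$ with respect to $v^{(k)}$ vanishes along the curve, and by iteration so do all derivatives with respect to $v^{(k)}$. By analyticity, $\phi(j^{k-1}v,q)=0$ on $J$ for every fixed $q$ in the last factor of $\mathcal Q$. Induction on $k$ gives $\phi=0$, a contradiction. ∎

**4. Generic Electrode Arrays.** This section shows that almost every array has the rank properties we need. We start with sources that no electrode can see.

LEMMA 4.1. *The function $(p,e)\mapsto\omega_e(p)$ is smooth on $\Omega_M\times\mathcal E$. If $\ell$ is a distribution supported in a set $K$ as in (B2), then $e\mapsto\ell(\omega_e)$ is analytic. If this function vanishes identically, then:*

*(i) $\ell=0$, provided $\ell$ is a measure or has finite support and order at most one;*

*(ii) $\ell$ is a multiple of $f\mapsto(Lf)(p)$, provided it has support $\{p\}$ and order at most two.*

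*Proof.* A parametrix gives a distribution $\Phi_0$ with compact support in $\Omega_M$, smooth off $K$, such that $f_0:=\ell-L\Phi_0\in C_c^\infty(\Omega_M)$. Let $\Phi_1\in H^1(\Omega)$ solve $a(\Phi_1,\phi)=\int f_0\phi$ for all $\phi$, and put $\Phi:=\Phi_0+\Phi_1$. Then $L\Phi=\ell$. Since $L\omega_e=0$,

$$\ell(\omega_e)=a(\Phi_1,\omega_e)=\int_{D(e)}\Phi\,ds.\tag{4.1}$$

By (B3) and boundary analyticity for elliptic problems [13], $\Phi$ is analytic up to $\Gamma$. Rescaling the parameter disc to the unit disc shows that (4.1) is analytic in $e$. For $\ell=\delta_p$ the construction depends smoothly on $p$, which gives the joint smoothness.

If (4.1) vanishes identically, shrinking the electrodes gives $\Phi=0$ on $\Gamma$. By the Robin condition, the Cauchy data vanish there. So $\Phi=0$ near $\Gamma$, and (B2) yields $\operatorname{supp}\Phi\subset K$.

If $\ell$ is a measure, then $\ell\in H^{-2}_{loc}$ and $\Phi\in L^2_{loc}$, whence $\Phi=0$. If $K$ is finite, then $\Phi$ is a combination of derivatives of Dirac measures, and the elliptic operator $L$ raises its order by exactly two. This gives the remaining claims. ∎

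The next argument follows [18].

LEMMA 4.2. *Let $\zeta$ range over a $C^1$-manifold of dimension $d<n$. Let $\ell_\zeta$ be distributions as in Lemma 4.1 such that $f(\zeta,e):=\ell_\zeta(\omega_e)$ does not vanish identically in $e$ for any $\zeta$. Assume that all $\partial_e^\mu f$ are $C^1$. Then almost every array satisfies $\ell_\zeta(\omega)\ne0$ for all $\zeta$.*

*Proof.* Suppose $f(\zeta,e_k)=0$ for $k=1,\dots,n$. By analyticity there are multi-indices $\mu_k$ with

$$\partial_e^{\mu_k}f(\zeta,e_k)=0,\qquad\nabla_e\partial_e^{\mu_k}f(\zeta,e_k)\ne0 .$$

For fixed $(\mu_k)$, these conditions define a $C^1$-manifold of points $(\zeta,e_1,\dots,e_n)$ of dimension $d+2n<3n$. Its projection to $\mathcal E^n$ is a null set, and there are countably many such manifolds. ∎

Put $A(p):=D\omega(p)D\omega(p)^T$ and $\hat g(z):=\int_0^1e^{-zs}g(s)\,ds$. We call matrices $E=(E_1,\dots,E_m)$ *separating* if some $v\in\mathbb S$ satisfies

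$$\dim\Big(E_j\mathbb R^3+\sum_{i\ne j}E_i(v_i^\perp)\Big)=2m+1\qquad\text{for }j=1,\dots,m.\tag{4.2}$$

This is an open, semialgebraic condition on $E$. If it holds, then (4.2) holds for an open dense set of $v$.

LEMMA 4.3. *Let $u\in U^r$ and $n\ge2m+1=4N+1$. Almost every array has the following properties.*

- **(N1)** *$D\omega$ has rank three at all points of the fibers.*
- **(N2)** *$A(x_i(s))\ne A(x_j(s))$ whenever $x_i(s)\ne x_j(s)$.*
- **(N3)** *$E(s)$ is separating for all rational $s\in(0,1)$.*
- **(N4)** *$g(1)\ne0$, and $\hat g(z)\ne0$ for all $z\in\mathbb C$.*
- **(N5)** *If $p=u_i(\tau)$ with rational $\tau$ and $q\in\Omega_M\setminus\{p\}$, then $A(q)$ is not a positive multiple of $A(p)$.*

*Proof.* We apply Lemma 4.2 to families that are visible by Lemma 4.1(i), treating endpoints of intervals separately. Note that $n\ge5$.

For (N1), use $f\mapsto\xi\cdot\nabla f(x_j(s))$ with $\xi\in S^2$, so $d=3$.

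If (N2) fails, then $D\omega(x_j(s))$ and $D\omega(x_i(s))$ differ by an orthogonal right factor. So fix a unit vector $\xi_0$ and use $f\mapsto\xi_0\cdot\nabla f(x_j(s))-\xi\cdot\nabla f(x_i(s))$. Again $d=3$.

For (N3), fix $s$, $j$ and a point of $\mathbb S$. Use the normalized linear combinations of the $2m+1$ dipoles that correspond to (4.2). Here $d=2m$.

The vector $g(1)$ comes from a single nonzero sum of dipoles. For $\hat g$, use

$$\ell_z(f):=\operatorname{Re}\int_0^1e^{-zs}\frac d{ds}\sum_jf(x_j(s))\,ds ,$$

with $d=2$. Integration by parts shows that $\ell_z$ is a measure with mass $-2$ at each junction, so it is nonzero.

For (N5), fix $p$. Almost every $e_1$ has $\nabla\omega_1(p)\ne0$, and by Fubini's theorem we may fix such an $e_1$. If $A(q)$ is a positive multiple of $A(p)$, then $\nabla\omega_1(q)\ne0$ and

$$f\mapsto\frac{\nabla\omega_1(q)\cdot\nabla f(q)}{|\nabla\omega_1(q)|^2}-\frac{\nabla\omega_1(p)\cdot\nabla f(p)}{|\nabla\omega_1(p)|^2}$$

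annihilates $\omega_2,\dots,\omega_n$. This family has $d=3<n-1$. ∎

**5. Identification without Knowledge of the Body.** We first remove the waveform, then separate the $m$ action potentials, and finally integrate their directions.

**5.1. Removal of the Waveform.** We use three classical facts.

- For nonzero compactly supported distributions, $\min\operatorname{supp}(f_1*f_2)=\min\operatorname{supp}f_1+\min\operatorname{supp}f_2$ [7, Theorem 4.3.3].
- An entire quotient of entire functions of exponential type has exponential type [9].
- An entire function of exponential type that is bounded on $\operatorname{Re}z\le0$ is the Laplace transform of a compactly supported distribution on $(-\infty,0]$ (Paley–Wiener–Schwartz, cf. [7, Section 7.3]).

LEMMA 5.1. *Let $u$ be tortuous and assume (N1), (N4) and (2.2). If a model has the signal $y$ on $[0,T]$, then $\tilde g=cg$ and $\tilde h=h/c$ for some $c\ne0$.*

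*Proof.* By Lemma 3.1(i) and (N1), $g$ vanishes on no subinterval of $(0,1)$. Hence some component $g_{k_0}$ has $\min\operatorname{supp}g_{k_0}=0$, and $y\ne0$. On $[0,T]$ we have

$$h*(g_k*\tilde g_l-g_l*\tilde g_k)=\tilde y_k*\tilde g_l-\tilde y_l*\tilde g_k=0 .$$

The bracket is supported in $[0,2]$, so it vanishes by (2.2). Together with (N4), this gives an entire function $\kappa$ of exponential type with $\hat{\tilde g}=\kappa\hat g$. Since $g(0)=0$,

$$ze^z\hat g(z)=-g(1)+\int_0^1e^{z(1-s)}\dot g(s)\,ds .$$

This tends to $-g(1)\ne0$ as $|z|\to\infty$ in $\operatorname{Re}z\le0$. The same expression for $\tilde g$ is bounded there. Thus $\kappa$ is bounded on this half-plane, and $\tilde g=k*g$ with a compactly supported distribution $k$ on $(-\infty,0]$.

We have $k\ne0$ because $y\ne0$. The component $k_0$ then shows $\min\operatorname{supp}k\ge0$. So $k$ is supported at the origin and $\kappa$ is a polynomial. Being bounded on a half-plane, it is a constant $c\ne0$. Finally, $(h-c\tilde h)*g_{k_0}=0$ on $[0,T]$ gives $h=c\tilde h$. ∎

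**5.2. Sums of Ellipsoids.** For matrices $E=(E_1,\dots,E_m)$, define $\Lambda_E:\mathbb S\to\mathbb R^n$ by $\Lambda_E(v):=\sum_jE_jv_j$. Its image is a Minkowski sum of $m$ ellipsoids. It is an immersion at every $v$ satisfying (4.2).

Given $E$ and $\tilde E$, we call $v\in\mathbb S$ *exceptional* if there is a $\tilde v\in\mathbb S$ with $\Lambda_E(v)=\Lambda_{\tilde E}(\tilde v)$ for which no permutation $\pi$ satisfies

$$\tilde E_{\pi j}\tilde E_{\pi j}^T=E_jE_j^T,\qquad\tilde E_{\pi j}\tilde v_{\pi j}=E_jv_j\qquad\text{for all }j.\tag{5.1}$$

By the Tarski–Seidenberg theorem, this is a semialgebraic condition on $(E,\tilde E,v)$.

LEMMA 5.2. *If $E$ is separating and $\tilde E$ is arbitrary, then the exceptional points have empty interior in $\mathbb S$.*

*Proof.* Suppose not. A semialgebraic family of nonempty sets has a semialgebraic section, and a semialgebraic map is $C^1$ on a dense open set [3]. So there are a nonempty open set $O\subset\mathbb S$, on which (4.2) holds, and a $C^1$-map $v\mapsto\tilde v(v)$ on $O$ that witnesses exceptionality. Differentiating $\Lambda_E=\Lambda_{\tilde E}\circ\tilde v$ and comparing dimensions gives

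$$\mathcal T(v):=\sum_jE_j(v_j^\perp)=\sum_j\tilde E_j(\tilde v_j^\perp),\qquad\dim\mathcal T(v)=2m .$$

In particular, all $\tilde E_j$ are nonzero.

Fix $v^0\in O$. By (4.2), no $E_jv_j^0$ lies in $\mathcal T(v^0)$. Hence there is a $\theta^0\perp\mathcal T(v^0)$ with $\theta^0\cdot E_jv_j^0\ne0$ for all $j$. Then $E_j^T\theta^0$ is a nonzero multiple of $v_j^0$. With suitable signs $\epsilon_j$ and for $\theta$ near $\theta^0$, the formula

$$v_j(\theta):=\epsilon_jE_j^T\theta/|E_j^T\theta|$$

defines a point of $O$ with $\theta\perp\mathcal T(v(\theta))$. Therefore $\tilde E_j^T\theta$ is parallel to $\tilde v_j$. On a small ball that avoids the kernels of the $\tilde E_j^T$, we get $\tilde v_j=\tilde\epsilon_j\tilde E_j^T\theta/|\tilde E_j^T\theta|$ with constant signs.

Put $Q_j(\theta):=|E_j^T\theta|^2$ and $\tilde Q_j(\theta):=|\tilde E_j^T\theta|^2$. Multiplying $\Lambda_E(v)=\Lambda_{\tilde E}(\tilde v)$ by $\theta$ gives, on this ball,

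$$\sum_j\epsilon_j\sqrt{Q_j}=\sum_j\tilde\epsilon_j\sqrt{\tilde Q_j}.\tag{5.2}$$

By (4.2), the $E_j$ have rank three and pairwise different ranges. So the forms $Q_j$ are irreducible over $\mathbb C$, and no two are proportional.

Fix $j$. The complex quadric $\{Q_j=0\}$ has a smooth point at which, among all forms in (5.2), only the multiples of $Q_j$ vanish. Continue (5.2) analytically along a loop that circles the quadric once near this point. Exactly the roots of these multiples change sign. Subtracting the result from (5.2) gives

$$\epsilon_j\sqrt{Q_j}=\sum_{i\in I_j}\tilde\epsilon_i\sqrt{\tilde Q_i},\qquad I_j:=\{i:\tilde Q_i\in\mathbb RQ_j\}.$$

The $m$ sets $I_j\subset\{1,\dots,m\}$ are nonempty and disjoint, so $I_j=\{\pi j\}$ for a permutation $\pi$. Squaring the last identity gives the first part of (5.1). Taking its gradient gives the second part. This contradicts the choice of $\tilde v$. ∎

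To combine this with Lemma 3.1, the competing fibers must be slow. For $r=\infty$ this needs Rado's theorem [15]: subspaces $W_1,\dots,W_q$ contain linearly independent vectors $w_l\in W_l$ if and only if any $k$ of them span at least $k$ dimensions, for every $k$.

LEMMA 5.3. *Let $u$ be tortuous and assume (N3). If a model has $\tilde\nu=\nu$ and $\tilde g=g$, then every interval contains a subinterval on which $\tilde x$ is slow.*

*Proof.* For $r<\infty$ this follows from $H^r\subset C^{r-1}$. Let $r=\infty$.

By (N3) and Lemma 3.1(iii), $\Lambda_{E(s)}$ is an immersion at $v(s)$ for a dense set of $s$. Near such a time, $v=V(x,g)$ with an analytic $V$, and $\dot x=\nu V(x,g)$. Adding $x$ to the state, we see that inputs for $g$ are inputs for $v$. Hence

$$g\text{ has }2m-1\text{ inputs on no interval.}\tag{5.3}$$

In the same way, inputs for $\tilde v$ are inputs for $g$. So $\tilde u$ has $N$ fibers and is tortuous, and Lemma 3.1 applies to it.

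Consider the minors of $(D\tilde\omega(p_1),\dots,D\tilde\omega(p_m))$. By Lemma 3.1(ii), a minor that vanishes along an arc of $\tilde x$ vanishes near that arc. After shrinking the given interval, every subfamily of these matrices therefore has constant rank near the arc.

Suppose that $\Lambda_{\tilde E(s)}$ fails to be an immersion at $\tilde v(s)$ throughout this interval. This is a polynomial relation, so by Lemma 3.1(i) it is an immersion at no point of $\mathbb S$. Apply Rado's theorem with each space $\tilde E_j\mathbb R^3$ listed twice. It gives an index set $I$ with $\dim\sum_{j\in I}\tilde E_j\mathbb R^3<2|I|$.

By the constant rank theorem, on a subinterval $\sum_{j\in I}\tilde\omega(\tilde x_j)=\alpha(X)$ with $\alpha$ analytic and $X(s)\in\mathbb R^{2|I|-1}$. Then $\dot X$ and the chart coordinates of $\tilde v_j$, $j\notin I$, are $2m-1$ inputs for $g$. This contradicts (5.3).

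So $\Lambda_{\tilde E(s)}$ is an immersion at $\tilde v(s)$ for some $s$. Nearby, $\tilde v$ is an analytic function of $(\tilde x,g)$, hence of $(x,\tilde x,v)$. Thus $(x,\tilde x)$ is slow. ∎

**5.3. The Identification Theorem.** We can now prove our main result.

THEOREM 5.4. *Assume (B1)–(B3), let $u\in U^r$ be tortuous, and let $n\ge4N+1$. For every array satisfying (N1)–(N4), and thus for almost every array, the following holds.*

*Let $h$ satisfy (2.2), and let a model $(\tilde h,\tilde\omega,\tilde u)$ have the signal $y$ on $[0,T]$. Then $\tilde u$ has $N$ fibers. After renumbering and reorienting them, there are a number $c\ne0$ and maps $S_i(p)=(\tilde\nu/\nu)R_ip+p_i$ with $R_i\in O(3)$ such that*

$$\tilde h=h/c,\qquad\tilde u_i=S_i\circ u_i,\qquad D^k(\tilde\omega\circ S_i-c\,\omega)=0\ \text{ on }u_i([-1,1])\ \text{ for all }k\ge1.\tag{5.4}$$

Conversely, every model satisfying (5.4) has the signal $y$. So no ambiguity can be removed from the statement.

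*Proof.* Lemma 5.1 gives $c$. Replacing $\tilde u$ by $(\nu/\tilde\nu)\tilde u$ and $\tilde\omega$ by $c^{-1}\tilde\omega((\tilde\nu/\nu)\,\cdot)$, we may assume $\tilde\nu=\nu$ and $\tilde g=g$. If the model has fewer than $N$ fibers, we complete $\tilde E$ by zero matrices.

By (N3) and Lemma 5.3, every interval contains a subinterval on which $E$ is separating and $(E,\tilde E)$ is slow. By Lemmas 5.2 and 3.1(iii), $v(s)$ is therefore not exceptional for a dense set of $s$. At these times (5.1) holds for some $\pi$.

For each $\pi$, the set of times where (5.1) holds is closed, so these finitely many sets cover $[0,1]$. By (N2) they are disjoint in $(0,1]$. Hence a single $\pi$ works on $(0,1]$, and by continuity on $[0,1]$. By (N1), no $\tilde E_j$ is zero, so the model has $N$ fibers. If $\pi i$ and $\pi j$ label the halves of one competing fiber, then $A(x_i(0))=A(x_j(0))$. By (N2), $i$ and $j$ then label the halves of one true fiber. We may thus assume $\pi=\mathrm{id}$.

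Fix $j$, and let $E_j^+:=(E_j^TE_j)^{-1}E_j^T$. By (5.1), the matrix $R:=(E_j^+\tilde E_j)^T$ is orthogonal, and

$$D\tilde\omega(\tilde x_j)R=D\omega(x_j),\qquad\tilde v_j=Rv_j.\tag{5.5}$$

Moreover, $R$ is a regular function of $(x_j,\tilde x_j)$, hence $C^1$ in $s$. Differentiating the first identity gives, for all $\xi\in\mathbb R^3$,

$$R^T\dot R\,\xi=C(v_j,\xi),\qquad C(\eta,\xi):=\nu^2E_j^+\big[D^2\omega(x_j)(\eta,\xi)-D^2\tilde\omega(\tilde x_j)(R\eta,R\xi)\big].$$

Since $R^T\dot R$ is skew, $\xi\cdot C(v_j,\xi)=0$. Where $\tilde x$ is slow, so is $C$, and Lemma 3.1(i) yields $\xi\cdot C(\eta,\xi)=0$ for all $\eta$ and $\xi$.

The trilinear form $(\eta,\xi,\xi')\mapsto\xi'\cdot C(\eta,\xi)$ is thus symmetric in its first two arguments and skew in its last two. Such a form is zero. Hence $\dot R=0$ on a dense set, and $R$ is constant.

By (5.5), $\tilde x_j$ is the image of $x_j$ under a rigid motion with linear part $R$. The two halves of a fiber have the same position and the same $R$ at $s=0$, so they give the same motion $S_i$. By (5.5) again, $\tilde\omega\circ S_i-\omega$ is constant along the fiber. Lemma 3.1(ii) and continuity complete the proof. ∎

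**6. Consequences and Limits.** We discuss what else the recording determines, and then show that the number of electrodes cannot be reduced.

**6.1. Position and Conductivity.** Under further assumptions, the rigid motions disappear or coincide. The first case below is the setting of [19, 20].

COROLLARY 6.1. *In Theorem 5.4, assume also (N5).*

*(i) If the body and the array are known, i.e., $\tilde\omega=\omega$ and $\tilde u$ lies in $\Omega_M$, then $\tilde u=u$ and $\tilde h=h$.*

*(ii) Let $\omega$ and $\tilde\omega$ be analytic and $\tilde\nu=\nu$. Suppose there is a $\delta>0$ such that, for both motor units, the $\delta$-ball around each junction contains all junctions and lies in $\Omega_M$, respectively in the domain of $\tilde\omega$. Then $S_1=\dots=S_N$.*

*Proof.* (i) By (5.4), $A(S_ip)$ is a positive multiple of $A(p)$ for $p$ on $u_i$. So (N5) gives $S_ip=p$ on a dense subset of the fiber. Thus $\tilde u=u$, $\tilde g=g$ and $c=1$.

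(ii) By analyticity, $\tilde\omega\circ S_1-c\,\omega$ is constant on the $\delta$-ball around $u_1(0)$. This ball contains $p:=u_i(0)$ and $q:=S_1^{-1}\tilde u_i(0)$. Consequently,

$$D\tilde\omega(\tilde u_i(0))R_1=c\,D\omega(q),\qquad D\tilde\omega(\tilde u_i(0))R_i=c\,D\omega(p).$$

Hence $A(q)=A(p)$, and $q=p$ by (N5). Now (N1) gives $R_1=R_i$, and so $S_1=S_i$. ∎

Next we recover the conductivity from second derivatives of solutions, an idea taken from [2].

COROLLARY 6.2. *In Theorem 5.4, let $\operatorname{div}(\tilde\sigma\nabla\tilde\omega)=0$ for a regular, symmetric, positive definite $\tilde\sigma$. Assume that $n\ge8$, or that $\sigma$ and $\tilde\sigma$ are constant near the fibers. Outside a further null set of arrays, independent of the model, there are constants $\lambda_i>0$ such that*

$$R_i^T(\tilde\sigma\circ S_i)R_i-\lambda_i\sigma$$

*vanishes to infinite order on $u_i([-1,1])$.*

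*Proof.* Put $\sigma':=R_i^T(\tilde\sigma\circ S_i)R_i$. By (5.4), $\operatorname{div}(\sigma'\nabla\omega)=0$ at the points of the fiber.

Fix $p=u_i(\tau)$ with rational $\tau$. The functionals $f\mapsto B:D^2f(p)+\xi\cdot\nabla f(p)$ with symmetric $B$ form a space of dimension nine. Apply Lemmas 4.1(ii) and 4.2 to the unit sphere in a complement of $f\mapsto(Lf)(p)$, so that $d=7$. For $n\ge8$ and almost every array, only the multiples of $f\mapsto(Lf)(p)$ annihilate $\omega$. For constant conductivities we restrict to $\xi=0$, and $d=4<n$ suffices.

With $\lambda:=\operatorname{tr}\sigma'/\operatorname{tr}\sigma$, we conclude by continuity that

$$\sigma'=\lambda\sigma,\qquad\operatorname{div}\sigma'=\lambda\operatorname{div}\sigma$$

along the fiber. By Lemma 3.1(ii), $\sigma'-\lambda\sigma$ vanishes there to infinite order. Taking its divergence gives $\sigma\nabla\lambda=0$ on the fiber. So $\lambda$ is constant along the fiber, and Lemma 3.1(ii) finishes the proof. ∎

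**6.2. Noisy Data.** Let $r<\infty$. Let $\mathcal K$ be a set of models with $N$ fibers of speed $\nu$ such that

- the waveforms are bounded in $L^2(0,T)$;
- the fibers are bounded in $H^r$ and lie in a fixed compact subset of an open set $W$;
- the maps $\tilde\omega$ are bounded in $C^\infty(W)$.

Let $\operatorname{dist}(u,\tilde u)$ be the $C^1$-distance, minimized over renumberings, reorientations and rigid motions of the individual fibers.

COROLLARY 6.3. *Assume (B1)–(B3), (2.2) and $n\ge4N+1$. For almost every array and every $\varepsilon>0$, an open dense set of $u\in U^r$ has the following property: there is a $\delta>0$ such that every model in $\mathcal K$ with $\|\tilde y-y\|_{L^1(0,T)}<\delta$ satisfies $\operatorname{dist}(u,\tilde u)<\varepsilon$.*

*Proof.* The set of $u$ that have this property for some $\varepsilon'<\varepsilon$ is open, since $y$ depends continuously on $u$.

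It contains every $u$ to which Theorem 5.4 applies. Otherwise there would be models in $\mathcal K$ with $\tilde y\to y$ and $\operatorname{dist}(u,\tilde u)\ge\varepsilon/2$. Along a subsequence, $\tilde h$ converges weakly in $L^2$, $\tilde\omega$ converges in $C^\infty(W)$, and $\tilde u$ converges weakly in $H^r$ and strongly in $C^1$. The limit model has the signal $y$ and contradicts the theorem.

Finally, by Lemmas 3.2 and 4.3, almost every array satisfies (N1)–(N4) simultaneously for a countable dense set of tortuous motor units. ∎

In particular, this open dense set contains smooth motor units that are not tortuous.

**6.3. Optimality of the Number of Electrodes.** With one electrode fewer, an arbitrarily small change of the muscle can hide a change of shape.

THEOREM 6.4. *Assume (B1)–(B3), let $r<\infty$, let $u\in U^r$ be tortuous, and let $n\le4N$. For almost every array there are a conductivity $\tilde\sigma$ and a motor unit $\tilde u\in U^r$ that give the same signal as $\sigma$ and $u$ for every waveform, although $\operatorname{dist}(u,\tilde u)>0$. The difference $\tilde\sigma-\sigma$ can be taken arbitrarily small in $C^\infty$ and supported in a small ball in $\Omega_M$.*

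*Proof.* Put $p:=x_1(1)$. Choose $n$ independent dipoles at the points $x_j(1)$, with directions in $v_j(1)^\perp$, at least one of them at $p$. Lemma 4.2 with $d=n-1$ shows that, for almost every array, $\Lambda_{E(1)}$ is a submersion at $v(1)$ and $D\omega(p)\ne0$. Choose $s_1<s_2<1$ and a chart $v=(v',v'')$, $v'\in\mathbb R^n$, such that $\partial\Lambda_{E(s)}/\partial v'$ is invertible at $v(s)$ for all $s\in[s_1,1]$.

Take a ball around $p$ that meets the fibers only in $x_1((s_2,1])$. Let $Y$ be a smooth vector field supported in this ball with $Y(p)=0$ and $D\omega(p)DY(p)v_1(1)\ne0$. For small $\varepsilon\ne0$, the map $\psi:=\mathrm{id}+\varepsilon Y$ is a diffeomorphism. By a change of variables, the conductivity

$$\tilde\sigma:=\det(D\psi)\,D\psi^{-1}(\sigma\circ\psi)D\psi^{-T}$$

has the impulse response functions $\omega\circ\psi$.

Set $F_\varepsilon(x,v):=\nu\sum_jD(\omega\circ\psi)(x_j)v_j$. Near the arc over $[s_1,1]$, the implicit function theorem solves

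$$F_\varepsilon(\tilde x,\tilde v)=F_0(x,v),\qquad\tilde v''=v''$$

by a smooth map $\tilde v=V(\varepsilon,\tilde x,x,v)$. Put $\tilde x:=x$ on $[0,s_1]$, and continue by

$$\dot{\tilde x}=\nu V(\varepsilon,\tilde x,x(s),v(s)).$$

For $\varepsilon=0$ the solution is $x$, so for small $\varepsilon$ it exists up to $s=1$ and is $C^1$-close to $x$. It coincides with $x$ on $[0,s_2]$, and the differential equation shows that it lies in $H^r$. Hence it defines $\tilde u\in U^r$ with $\tilde g=g$. We have $\tilde u\ne u$, since $F_\varepsilon(x(1),v(1))\ne g(1)$.

Suppose $\operatorname{dist}(u,\tilde u)=0$. On $(0,s_2)$, the corresponding permutation and rigid motions give relations $v_{\pi j}=R_jv_j$. Lemma 3.1(i) forces $\pi j=j$ and $R_j=I$. The translations vanish too, so $\tilde u=u$, a contradiction. ∎

REMARK 6.5. A hypothesis on the fibers cannot be dropped. Let $u$ and $\tilde u$ be smooth motor units of the same speed that are close to each other. By the isotopy extension theorem, there is a diffeomorphism $\psi$, supported in $\Omega_M$, with $\psi\circ\tilde u=u$. The conductivity $\tilde\sigma$ defined above then reproduces the signal of $u$ from $\tilde u$ at every electrode. So smooth fibers cannot be identified among smooth conductivities by any array.

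**7. Conclusion.** In the model of [19, 20], with known speed and travel time, almost every array of $4N+1$ electrodes determines $N$ generic fibers up to rigid motions. Neither the impulse response functions nor the action potential have to be supplied, since the recording contains both, up to the ambiguities in (5.4).

Several questions remain open. Corollary 6.3 gives no rate, and we make no claim about accuracy at realistic noise levels. We have proved optimality of $4N+1$ only for smooth conductivities, not within the analytic class. Fibers with different firing times or unequal halves are not covered. Finally, it would be interesting to include the impulse response functions among the unknowns of the Newton method in [20].

**References**

[1] H. Al Jebawy, A. El Badia, and F. Triki, *Inverse moving point source problem for the wave equation*, Inverse Problems **38** (2022).

[2] G. Bal and G. Uhlmann, *Reconstruction of coefficients in scalar second-order elliptic equations from knowledge of their solutions*, Comm. Pure Appl. Math. **66** (2013), 1629–1652.

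[3] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[4] D. Farina, F. Negro, M. Gazzoni, and R. M. Enoka, *Detecting the unique representation of motor-unit action potentials in the surface electromyogram*, J. Neurophysiol. **100** (2008), 1223–1233.

[5] N. Garofalo and F.-H. Lin, *Monotonicity properties of variational integrals, $A_p$ weights and unique continuation*, Indiana Univ. Math. J. **35** (1986), 245–268.

[6] D. Halatsis, N. Ezaz-Nikpay, P. Mamidanna, and D. Farina, *emgforge: an automated end-to-end pipeline for simulating surface EMG on MRI-based volume conductors*, arXiv:2609.17216 (2026).

[7] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, 2nd ed., Springer, Berlin, 1990.

[8] R. V. Kohn and M. Vogelius, *Identification of an unknown conductivity by means of measurements at the boundary*, SIAM–AMS Proc. **14** (1984), 113–123.

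[9] B. Ya. Levin, *Lectures on Entire Functions*, AMS, Providence, RI, 1996.

[10] D. N. Levin, *Using state space differential geometry for nonlinear blind source separation*, arXiv:cs/0612096 (2006).

[11] L. Mesin, *Real time identification of active regions in muscles from high density surface electromyogram*, Comput. Biol. Med. **56** (2015), 37–50.

[12] A. Moradifam, *Localization of sparse passive sources with unknown wave speed from low-frequency boundary data*, arXiv:2611.39884 (2026).

[13] C. B. Morrey and L. Nirenberg, *On the analyticity of the solutions of linear elliptic systems of partial differential equations*, Comm. Pure Appl. Math. **10** (1957), 271–290.

[14] D. Qiu, X. Xu, and Y. Zhao, *An inverse moving point source problem in inhomogeneous acoustic media: uniqueness, stability and reconstruction*, arXiv:2610.36830 (2026).

[15] R. Rado, *A theorem on independence relations*, Quart. J. Math. **13** (1942), 83–89.

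[16] A. Schell and H. Oberhauser, *Nonlinear independent component analysis for discrete-time and continuous-time signals*, arXiv:2102.02876 (2021).

[17] A. Singer and R. R. Coifman, *Non-linear independent component analysis with diffusion maps*, Appl. Comput. Harmon. Anal. **25** (2008), 226–239.

[18] E. D. Sontag, *For differential equations with r parameters, 2r+1 experiments are enough for identification*, J. Nonlinear Sci. **12** (2002), 553–583.

[19] T. Sproll and A. Schiela, *An adjoint approach to identification in electromyography: modeling and first order optimality conditions*, Inverse Problems (2021).

[20] T. Sproll and A. Schiela, *Numerical solution of an identification problem in electromyography*, preprint, University of Bayreuth.

[21] K. van den Doel, U. M. Ascher, and D. K. Pai, *Computed myography: three-dimensional reconstruction of motor functions from surface EMG data*, Inverse Problems **24** (2008), 065010.

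[22] G. Xu, H. Liu, L. Tong, and T. Kailath, *A least-squares approach to blind channel identification*, IEEE Trans. Signal Process. **43** (1995), 2982–2993.
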